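\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spd}{spd}
\DeclareMathOperator{\spn}{spn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Central moments and spreads]{Sharp Bounds on Central Moments of Random
Vectors and Spreads of Complex Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the best upper bound for the absolute central moment of order $p\ge 3$
of a random vector in a Euclidean ball, given its mean and variance. For $p=4$
this sharpens an inequality of Sharma, Kumar, Saini and Devi and extends it to
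all dimensions. When only the diameter of the support is known, we find the
best constant for every $p>2$ and every dimension. In the plane we determine
all pairs of second and fourth absolute central moments compatible with a
given diameter, which gives sharp bounds for the spread of a normal matrix. We
also show that a trace bound for the spread and a coefficient bound for the
span, known for real eigenvalues and real roots, hold in modulus for complex
matrices and polynomials.
\end{abstract}

\thanks{AMS classification 60E15, 15A42, 52A40, 12D10}
\keywords{Central moments, Diameter, Regular simplex, Normal matrix, Spread,
Span}
\maketitle

\section{Introduction}

For a bounded random vector $X$ in $\R^d$ write $\mu_p=\E|X-\E X|^p$, and let
$\diam X$ be the diameter of its support. We identify $\mathbb C$ with $\R^2$.
Suppose first that $X$ is real and lies in $[m,M]$, and put $R=\frac{M-m}{2}$
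and $\rho=|\E X-\frac{m+M}{2}|$. In this notation the main theorem of Sharma,
Kumar, Saini and Devi \cite[Theorem 2.1]{SKSD} reads
\begin{equation}\label{old}
\mu_4\le\alpha\mu_2+\beta,\qquad \alpha=R^2+2\rho^2,\qquad
\beta=\rho^2(R^2-\rho^2).
\end{equation}
With $D=M-m$, they deduce from it the first two of the inequalities
\begin{equation}\label{old2}
\mu_4+3\mu_2^2\le\frac{D^4}{4},\qquad \mu_2\mu_4\le\frac{4D^6}{3^5},\qquad
\mu_4\le\frac{D^4}{12};
\end{equation}
for the third see \cite{EFWZ,SKSK}. Such inequalities bound the spread
$\spd(A)$ of an $n\times n$ matrix, that is, the diameter of its spectrum. If
all the eigenvalues are real and $B=A-\frac{\tr A}{n}I$, then
\cite[Theorem 3.3]{SKSD}
\begin{equation}\label{old3}
n\tr B^4+3(\tr B^2)^2\le\lfloor n^2/4\rfloor\spd(A)^4 .
\end{equation}
Recent refinements of the spread bounds that rest on the variance are given in
\cite{VK}.

In higher dimensions an interval has two analogues: a ball of radius $R$ and a
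set of diameter $D$. The second is the one relevant to spreads. On the line,
the best constant in $\mu_p\le b_pD^p$ was found by Egozcue et al.\
\cite{EFWZ}. L\'eka \cite{L1,L2} obtained $\mu_p\le b_p(2R)^p$ in a disc.
Combining this with Jung's theorem $R\le D/\sqrt3$, he showed
\cite[Corollary 1]{L2}, in the language of normal matrices, that
\begin{equation}\label{leka}
\mu_4\le\frac{4}{27}D^4\qquad(d=2).
\end{equation}
Lim and McCann \cite{LM} proved
\begin{equation}\label{lm}
\mu_2\le\frac{d}{2(d+1)}D^2 .
\end{equation}
They also showed that, for a given diameter, equal weights on the vertices of
a regular simplex maximize $\inf_z\E|X-z|^p$. This infimum is at most $\mu_p$,
so their result does not bound the moments about the mean when $p>2$.

Our first result is the best possible form of \eqref{old}, for a ball of any
dimension and any order $p\ge3$ (Theorem \ref{ball}). We then replace the ball
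by a diameter constraint. We show that weighted regular simplices are extremal
for all convex functions of $|X-\E X|^2$ (Theorem \ref{simplex}). This gives
the best constant term in an inequality $\mu_p\le\lambda\mu_2+\mathrm{const}$,
for all real $\lambda$ if $2<p\le4$ and for $\lambda\ge0$ if $p>4$ (Theorem
\ref{linear}). In particular the best constant in \eqref{leka} is
$\frac{17}{144}$, and it is attained with unequal weights (Corollary
\ref{four}). For complex random variables we find the exact range of
$(\mu_2,\mu_4)$, and with it the sharp planar forms of \eqref{old2} (Theorem
\ref{plane}). A separate argument shows that \eqref{old3} holds in modulus for
every complex matrix, with the same constant (Theorems \ref{holo} and
\ref{anymatrix}). Bounds for normal matrices (Theorem \ref{normal}) and for
polynomials with complex roots (Theorem \ref{poly}) follow.

\section{Main Results}

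We use two standard reductions. First, rounding $X$ to a finite
$\varepsilon$-net of its support does not increase the diameter, and changes
the moments arbitrarily little. So inequalities involving $\diam X$ need only
be proved for finitely supported $X$. Second, on a polytope of nonnegative
weights defined by $k$ linear equations, a linear function attains its maximum
at a vertex, where at most $k$ weights are nonzero. We write $t_+=\max(t,0)$.

\begin{theorem}\label{ball}
Let $X$ lie in a closed ball of radius $R$ in $\R^d$, and let $\E X$ be at
distance $\rho<R$ from the centre. Put $a=R-\rho$ and $b=R+\rho$. For $p\ge3$
let $h_p(y)$ be the second divided difference of $|\cdot|^p$ at $-a,b,y$. Then
$\mu_2\le ab$ and
\begin{equation}\label{ballp}
\mu_p\le\frac{ab^p+ba^p}{a+b}
-(ab-\mu_2)\min_{-\mu_2/b\le y\le\mu_2/a}h_p(y).
\end{equation}
For $p=4$, with $\alpha,\beta$ as in \eqref{old}, this is
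\begin{equation}\label{ball4}
\mu_4\le\alpha\mu_2+\beta
-(R^2-\rho^2-\mu_2)\Big(\rho-\frac{\mu_2}{R+\rho}\Big)_+^2 .
\end{equation}
Equality is attained for all $d\ge1$, $p\ge3$, $0\le\rho<R$ and
$0\le\mu_2\le ab$.
\end{theorem}

\begin{proof}
Take the centre as origin and write $\E X=\rho e$ with $|e|=1$. Let
$X'=\pm|X|$, the sign being drawn so that $\E(X'\mid X)=\langle X,e\rangle$.
Then $Y=\rho-X'$ lies in $[-a,b]$, has mean zero, and satisfies
$\E(Y^2\mid X)=|X-\rho e|^2$. Hence $\E Y^2=\mu_2$, and $\E|Y|^p\ge\mu_p$ by
Jensen's inequality.

Put $W=(Y+a)(b-Y)\ge0$, so that $ab-\mu_2=\E W\ge0$. Newton's interpolation
formula at $-a$ and $b$ gives
\begin{equation}\label{newton}
\E|Y|^p=\frac{ab^p+ba^p}{a+b}-\E\big(Wh_p(Y)\big).
\end{equation}
If $\mu_2=ab$, then $W=0$ and \eqref{ballp} follows. Let $\mu_2<ab$. The
function
\[
h_p(y)=p(p-1)\iint_{s,t\ge0,\ s+t\le1}|-sa+tb+(1-s-t)y|^{p-2}\,ds\,dt
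\]
is convex, so $\E(Wh_p(Y))\ge(ab-\mu_2)h_p(\gamma)$ with
$\gamma=\E(YW)/\E W$. Put $k=\mu_2/b$ and $l=\mu_2/a$. Both $(Y+k)(b-Y)$ and
$(l-Y)(Y+a)$ have mean zero, and therefore
\begin{align*}
\E\big((Y+k)W\big)&=\E\big((Y+k)^2(b-Y)\big)\ge0,\\
\E\big((l-Y)W\big)&=\E\big((l-Y)^2(Y+a)\big)\ge0 .
\end{align*}
Thus $-k\le\gamma\le l$, which proves \eqref{ballp}. For $p=4$ the first term
of \eqref{ballp} is $ab\alpha+\beta$ and $h_4(y)=(y+\rho)^2+\alpha$. This gives
\eqref{ball4}.

For equality when $\mu_2<ab$, let $\gamma$ minimize $h_p$ on $[-k,l]$, and let
$Y$ take the values $-a,\gamma,b$ with probabilities
\[
\frac{\mu_2+b\gamma}{(a+b)(a+\gamma)},\qquad
\frac{ab-\mu_2}{(a+\gamma)(b-\gamma)},\qquad
\frac{\mu_2-a\gamma}{(a+b)(b-\gamma)} .
\]
When $\mu_2=ab$, let $Y$ be the variable of mean zero on $\{-a,b\}$. In both
cases $\E Y=0$ and $\E Y^2=\mu_2$, and by \eqref{newton} equality holds for
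$X=(\rho-Y)e$.
\end{proof}

Already on the line, \eqref{ball4} is strictly stronger than \eqref{old}
whenever $\mu_2<b\min(\rho,a)$. Unlike \eqref{old}, it always tends to zero
with $\mu_2$. The one-dimensional step above is of the classical Markov--Krein
type \cite{KS}, and the case $d=1$, $p=4$ can also be extracted from
\cite[Theorem 2.2 and (1.9)]{SKSK} by eliminating the third moment. The idea of
passing to $\pm|X|$ appears in \cite[Lemma 2]{L2}.

We turn to the diameter constraint. The extremal variables above may occupy
both ends of a diameter of the ball, so enclosing the support in a ball loses
information, and we argue directly. For a probability vector
$w=(w_0,\dots,w_d)$, let $T_w$ take the vertices of a regular simplex of edge
$1$ in $\R^d$ with probabilities $w_i$. Realizing the vertices as
$e_i/\sqrt2\in\R^{d+1}$, we see that the squared distance from the $i$-th
vertex to $\E T_w$ is $c-w_i$, where
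\begin{equation}\label{cw}
c=c(w)=\frac12\Big(1+\sum_jw_j^2\Big),\qquad\text{and so}\qquad
\mu_2(T_w)=1-c .
\end{equation}

\begin{theorem}\label{simplex}
Let $\psi$ be continuous and convex on $[0,\infty)$. If $X$ takes values in
$\R^d$ and $\diam X\le1$, then
\[
\E\,\psi\big(|X-\E X|^2\big)\le\max_w\sum_{i=0}^dw_i\,\psi\big(c(w)-w_i\big).
\]
\end{theorem}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Fix a finite support
and the mean. The left side is then linear in the probabilities, which are
subject to $d+1$ equations. So we may assume that $X$ takes values
$x_0,\dots,x_d$, not necessarily distinct, with probabilities $w_i\ge0$.

Now fix $w$ and vary the points. Put $a_{ij}=|x_i-x_j|^2$. The Gram matrix of
$x_1-x_0,\dots,x_d-x_0$ is
\[
G=\tfrac12(a_{0i}+a_{0j}-a_{ij})_{i,j=1}^d .
\]
The map $(a_{ij})_{i<j}\mapsto G$ is a linear bijection onto the symmetric
$d\times d$ matrices, and every positive semidefinite $G$ comes from points of
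$\R^d$. Hence the configurations of diameter at most $1$ correspond to the
compact convex set $\mathcal K$ of arrays for which $G$ is positive
semidefinite and all $a_{ij}\le1$. Since
\[
|x_i-\E X|^2=\sum_jw_ja_{ij}-\frac12\sum_{j,k}w_jw_ka_{jk},
\]
the quantity to be bounded is a continuous convex function on $\mathcal K$. It
attains its maximum at an extreme point.

If $G$ is singular there, the points lie in an affine subspace of dimension
$d-1$, and the induction hypothesis applies. If $G$ is positive definite, any
$a_{ij}<1$ with $i<j$ could be moved slightly in both directions within
$\mathcal K$. So all these $a_{ij}$ equal $1$, and the variable is $T_w$.
\end{proof}

The description of squared distances by $G$ is Schoenberg's \cite{Sch}.
Induction on the dimension is also used, through a different geometric
argument, in \cite{LM}. The choice $\psi(t)=t$ recovers \eqref{lm}.

For moments the weights can be reduced to one parameter. For $0\le s\le1$ let
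$T(s)$ be $T_w$ with $w_0=\frac{1+ds}{d+1}$ and
$w_1=\dots=w_d=\frac{1-s}{d+1}$. By \eqref{cw}, with
$u=\frac{d(1-s)^2}{2(d+1)}$, its $p$-th absolute central moment is
\begin{equation}\label{Mp}
M_p(s)=\frac{1+ds}{d+1}\,u^{p/2}+\frac{d(1-s)}{d+1}\,(u+s)^{p/2}.
\end{equation}
In particular $M_2(s)=\frac{d(1-s^2)}{2(d+1)}$.

\begin{theorem}\label{linear}
Let $p>2$ and $\lambda\in\R$, with $\lambda\ge0$ if $p>4$. If $X$ takes values
in $\R^d$ and $\diam X\le1$, then
\begin{equation}\label{lin}
\mu_p\le\lambda\mu_2+\beta_{p,d}(\lambda),\qquad
\beta_{p,d}(\lambda)=\max_{0\le s\le1}\big(M_p(s)-\lambda M_2(s)\big),
\end{equation}
and equality is attained. In particular $\beta_{p,d}(0)$ is the least constant
$C$ for which $\mu_p\le C(\diam X)^p$ holds in $\R^d$.
\end{theorem}

\begin{proof}
Put $q=p/2$. By Theorem \ref{simplex} with $\psi(t)=t^q-\lambda t$, it
suffices to show that a maximizer $w$ of
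\[
J(w)=\sum_iw_i\big(c(w)-w_i\big)^q-\lambda\big(1-c(w)\big)
\]
is, up to order, the weight vector of some $T(s)$. Let $\omega=\max_iw_i$. If
$\omega=1$, take $s=1$. Otherwise $c-\omega\ge\frac12(1-\omega)^2>0$, and $J$
is smooth near $w$. With $c=c(w)$ now fixed, define on $[0,\omega]$
\[
h(x)=x(c-x)^q,\qquad g(x)=h'(x)+(\kappa+\lambda)x,
\]
where $\kappa=q\sum_jw_j(c-w_j)^{q-1}\ge q(c-\omega)^{q-1}$. Then
$\partial J/\partial w_i=g(w_i)$. By maximality,
\begin{equation}\label{kkt}
g(w_i)=g(\omega)\ \text{ if }w_i>0,\qquad
g(w_i)\le g(\omega)\ \text{ if }w_i=0 .
\end{equation}

We claim that for some $\xi\in[0,\omega]$ we have $g'<0$ on $[0,\xi)$ and
$g'>0$ on $(\xi,\omega]$. Indeed,
\[
g''(x)=q(q-1)(c-x)^{q-3}\big(3c-(q+1)x\big).
\]
If $(q+1)\omega\le3c$, then $g'$ is strictly increasing and the claim is
clear. Otherwise $q>2$, since $\omega<c$, and so $\lambda\ge0$. In this case
$g'$ strictly increases and then decreases, ending at
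\[
g'(\omega)\ge h''(\omega)+q(c-\omega)^{q-1}=q(c-\omega)^{q-2}(q\omega-c)>0 .
\]
The claim follows again.

Suppose that two weights equal $\omega$. Replacing them by
$\omega\pm\varepsilon$ raises $c(w)$ by $\varepsilon^2$ and changes $J$ by
$g'(\omega)\varepsilon^2+o(\varepsilon^2)$. Hence $g'(\omega)\le0$, so $g$ is
strictly decreasing. By \eqref{kkt} all the weights equal $\omega$, which is
the case $s=0$.

Suppose that only one weight equals $\omega$. Some other weight $t$ is
positive, and $g(t)=g(\omega)$. By the claim, $g>g(\omega)$ on $[0,t)$ and
$g<g(\omega)$ on $(t,\omega)$. By \eqref{kkt} all the weights other than
$\omega$ equal $t$, as required.
\end{proof}

For $d=1$ and $\lambda=0$ this is the constant $b_p$ of \cite{EFWZ}. For $p=4$
the inequalities \eqref{lin} can be combined into one.

\begin{corollary}\label{four}
Let $X$ take values in $\R^d$ with $\diam X\le1$. Define $s\in[0,1]$ by
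$\mu_2=M_2(s)$, and put $s_d=\frac{2(d-1)}{3d}$. Then
\begin{equation}\label{env}
\mu_4\le\frac{d}{4(d+1)^2}
\Big(d+\frac{2(2+2d-d^2)}{3d}s^2-3ds^2(s-s_d)_+^2\Big),
\end{equation}
with equality for $T(s)$ if $s=0$ or $s\ge s_d$. The best constant in
$\mu_4\le C_d(\diam X)^4$ is
\[
C_1=\frac1{12},\qquad C_2=\frac{17}{144},\qquad
C_d=\frac{d^2}{4(d+1)^2}\quad(d\ge3).
\]
\end{corollary}

\begin{proof}
The number $s$ exists by \eqref{lm}. From \eqref{Mp},
\begin{align*}
\frac{4(d+1)^2}{d}M_4(s)&=d+(4-2d)s^2+4(d-1)s^3-3ds^4\\
&=d+\frac{2(2+2d-d^2)}{3d}s^2-3ds^2(s-s_d)^2 .
\end{align*}
So every $T(s)$ satisfies \eqref{env}, with equality in the stated cases.

Write the right side of \eqref{env} as $H(\mu_2)$. The variable $z=s^2$ is
affine in $\mu_2$, and $(z-s_d\sqrt z)_+^2$ is convex and continuously
differentiable on $[0,1]$. Hence $H$ is concave and continuously
differentiable. Let $v=\mu_2(X)$ and $\lambda=H'(v)$. All the points
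$(M_2,M_4)$ lie on or below the tangent to $H$ at $v$, so
$\beta_{4,d}(\lambda)\le H(v)-\lambda v$. Now \eqref{lin} gives \eqref{env}.

For $d=1$, $16M_4=1+2s^2-3s^4$ is largest at $s^2=\frac13$. For $d=2$,
$9M_4=1+2s^3-3s^4$ is largest at $s=\frac12$. For $d\ge3$ we have
$2+2d-d^2<0$, and $M_4$ is largest at $s=0$.
\end{proof}

Thus $\frac{17}{144}$ is attained by the weights $\frac23,\frac16,\frac16$ on
an equilateral triangle. For $0<s<s_d$ the bound \eqref{env} need not be
attained, and for $d\ge3$ we do not determine the exact bound on that interval.
In the plane we do. For $0\le v\le D^2/3$ put
\[
F_D(v)=\tfrac19\big(D^4+2D\sigma^3-3\sigma^4\big),\qquad
\sigma=\sqrt{D^2-3v}.
\]
For fixed $v>0$ we have
\begin{equation}\label{mono}
F_{\sqrt{3v}}(v)=v^2,\qquad
\frac{\partial F_D(v)}{\partial D}
=\frac29(D-\sigma)(2D^2+5D\sigma-\sigma^2)\ge\frac23vD .
\end{equation}
So $F_D(v)$ increases strictly from $v^2$ to infinity with $D$.

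\begin{theorem}\label{plane}
Let $D>0$. The pairs $(\mu_2,\mu_4)$ of complex random variables with
$\diam X\le D$ are exactly those satisfying
\begin{equation}\label{region}
0\le\mu_2\le\frac{D^2}{3},\qquad \mu_2^2\le\mu_4\le F_D(\mu_2).
\end{equation}
\end{theorem}

\begin{proof}
The variables $D\,T(s)$ trace the curve $\mu_4=F_D(\mu_2)$. By \eqref{mono},
smaller triangles give the rest of the region. In view of \eqref{lm} and the
Cauchy--Schwarz inequality, it remains to prove $\mu_4\le F(\mu_2)$ when
$\diam X\le1$, where $F=F_1$.

Suppose that this fails. A finitely supported distribution can be replaced by
one on at most four of its points, with the same mean and $\mu_2$ and with no
smaller $\mu_4$. By compactness, $\mu_4-F(\mu_2)$ therefore attains a positive
maximum over all finitely supported distributions of diameter at most $1$, at
some $X$ whose support $S$ has at most four points. Translate so that
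$\E X=0$, and put $v=\mu_2=\frac13(1-s^2)$ with $s\ge0$.

For $d=2$ the inequality \eqref{env} reads
$9\mu_4\le1+\frac13s^2-3s^2(s-\frac13)_+^2$. Its right side equals
$9F(v)=1+2s^3-3s^4$ if $s=0$ or $s\ge\frac13$. Hence
\[
0<s<\frac13,\qquad \frac8{27}<v<\frac13,\qquad
\frac19<\mu_4\le\frac19\Big(1+\frac{s^2}{3}\Big).
\]
Put $\eta=-F'(v)=s(1-2s)$ and $\tau=\E(|X|^2X)=\E((|X|^2-v)X)$. Then
\begin{equation}\label{est}
\eta>\frac s3,\qquad
|\tau|\le\sqrt{(\mu_4-v^2)v}\le\frac{\sqrt7}{9}s<0.3s .
\end{equation}

Let $\mathcal C=\{z:|z-y|\le1\text{ for all }y\in S\}$. For $z\in\mathcal C$
we may multiply the distribution by $1-\varepsilon$ and add mass
$\varepsilon\ge0$ at $z$. If $z\in S$, small negative $\varepsilon$ are also
allowed. The derivative of $\mu_4-F(\mu_2)$ at $\varepsilon=0$ is
\[
\Phi(z)=|z|^4-\mu_4+\eta(|z|^2-v)-4\langle\tau,z\rangle .
\]
Thus $\Phi\le0$ on $\mathcal C$ and $\Phi=0$ on $S$.

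Fix $x\in S$ and let $r=|x|$. From $r^2+v=\E|x-X|^2\le1$ we get
$r^2<\frac{19}{27}$, so $r<0.84$. If $r\le0.3$, then $v-r^2>0.2$, and
\eqref{est} gives
\[
\Phi(x)<0.0081-\tfrac19-\tfrac{0.2}{3}s+0.36s<-0.1+0.3s<0,
\]
which is false. So $0.3<r<0.84$. The cubic $(r^2+\frac1{18})(1-r)$ has a
concave derivative that is positive at $0.3$. Its minimum on $[0.3,0.84]$ is
therefore one of its end values $0.1018\ldots$ and $0.1217\ldots$. With
$k=4r^2+2\eta$, and using $3s<1$, we obtain
\[
k(1-r)\ge12s\big(r^2+\tfrac1{18}\big)(1-r)>1.2s>4|\tau| .
\]
It follows that $|\nabla\Phi(x)|=|kx-4\tau|<k$. The Hessian of $\Phi$ at $x$
is $kI+8xx^{T}$. So along any circle of radius $1$ through $x$, parametrized
by arc length, the second derivative of $\Phi$ at $x$ is at least
$k-|\nabla\Phi(x)|>0$. Hence no such circle has a neighbourhood of $x$
contained in $\mathcal C$.

If no point of $S$ were at distance $1$ from $x$, every such circle would have
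a neighbourhood of $x$ in $\mathcal C$. If exactly one point were, the circle
centred at that point would. Thus each point of $S$ is at distance $1$ from at
least two others. If $S$ had four points, the pairs at distance less than $1$
would be disjoint, and $S$ would be the vertex set of a rhombus of side $1$.
One diagonal of such a rhombus is at least $\sqrt2$, which is impossible. So
$S$ is an equilateral triangle of side $1$.

Write its weights as $w_j=\frac13\big(1+2t\cos(\theta+\frac{2\pi j}{3})\big)$
with $t\ge0$. Then
\[
\sum_jw_j^2=\frac{1+2t^2}{3},\qquad
\sum_jw_j^3=\frac{1+6t^2+2t^3\cos3\theta}{9}.
\]
By \eqref{cw} we have $t=s$ and
\[
\mu_4=v^2+\sum_jw_j^3-\Big(\sum_jw_j^2\Big)^2
=\frac{1+2s^3\cos3\theta-3s^4}{9}\le F(v).
\]
This contradiction completes the proof.
\end{proof}

For $D=1$, \eqref{region} gives $9(\mu_4+3\mu_2^2)\le4-6s^2+2s^3\le4$ and
$27\mu_2\mu_4\le(1-s^2)(1+\frac13s^2)\le1$. So the planar forms of
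\eqref{old2} are
\[
\mu_4+3\mu_2^2\le\frac{4D^4}{9},\qquad \mu_2\mu_4\le\frac{D^6}{27},\qquad
\mu_4\le\frac{17D^4}{144}.
\]
The first two are equalities for $D\,T(0)$ and the third for $D\,T(\frac12)$.

If the powers of $|X-\E X|$ are replaced by powers of the complex number
$X-\E X$, the first inequality in \eqref{old2} keeps its constant.

\begin{theorem}\label{holo}
If $z_1,\dots,z_n$ are complex numbers with $|z_i-z_j|\le D$ for all $i,j$,
then
\begin{equation}\label{mantel}
\Big|\sum_{i<j}(z_i-z_j)^4\Big|\le\lfloor n^2/4\rfloor D^4 .
\end{equation}
Equality holds when $\lfloor n/2\rfloor$ of the numbers equal $D$ and the rest
equal $0$.
\end{theorem}

\begin{proof}
We first show that $Q(z)=1+z^4+2(1-z)^4$ satisfies $|Q|\le2$ on
$\Omega=\{z:|1-z|\le|z|\le1\}$. By the maximum principle it suffices to check
the boundary. On the arc $z=e^{i\theta}$, with
$t=\cos\theta\in[\frac12,1]$,
\[
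z^{-2}Q(z)=2(6t^2-8t+3)\in(0,2].
\]
On the chord $\re z=\frac12$ we have $Q=1+z^4+2\bar z^4$ and
$\re(z^4)=(1-|z|^2)^2-\frac12\in[-\frac12,\frac1{16}]$. So
$|\re Q|\le\frac{19}{16}$ and $|\im Q|\le1$, and $|Q|<2$ there.

Next let $u+v+w=0$ with $1\ge|u|\ge|v|\ge|w|$. If $u\ne0$, then
$-v/u\in\Omega$ and $u^4+v^4+2w^4=u^4Q(-v/u)$. Hence one of $\re(u^4+w^4)$ and
$\re(v^4+w^4)$ is at most $1$. This is also true if $u=0$.

After scaling and rotating, we may assume that $D=1$ and that the sum in
\eqref{mantel} is nonnegative. Put $f_{ij}=\re\big((z_i-z_j)^4\big)\le1$. We
have just shown that the two smallest of $f_{ij},f_{ik},f_{jk}$ have sum at
most $1$. These two properties imply
$\sum_{i<j}f_{ij}\le\lfloor n^2/4\rfloor$ by induction, the cases $n\le2$
being clear. Indeed, relabel so that $f_{12}$ is the largest of the $f_{ij}$
with $i<j$. Then $f_{1k}+f_{2k}\le1$ for all $k\ge3$, and
\[
\sum_{i<j}f_{ij}\le1+(n-2)+\lfloor(n-2)^2/4\rfloor=\lfloor n^2/4\rfloor .
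\qedhere
\]
\end{proof}

The last step follows the familiar inductive proof of Mantel's theorem on
triangle-free graphs \cite{Man}. Cancellation among the terms is essential:
$\sum_{i<j}|z_i-z_j|^4$ equals $n^2D^4/3$ when the points are divided equally
among the vertices of an equilateral triangle of side $D$.

\section{Bounds for spreads of matrices}

Write $\mathbb M(n)$ for the $n\times n$ complex matrices. We begin by removing
the hypothesis on the eigenvalues from \eqref{old3}.

\begin{theorem}\label{anymatrix}
Let $n\ge2$, $A\in\mathbb M(n)$ and $B=A-\frac{\tr A}{n}I$. Then
\[
\spd(A)^4\ge\frac{\big|n\tr B^4+3(\tr B^2)^2\big|}{\lfloor n^2/4\rfloor},
\]
with equality for a projection of rank $\lfloor n/2\rfloor$.
\end{theorem}

\begin{proof}
The eigenvalues $z_i$ of $B$ have sum zero, so
\begin{equation}\label{ident}
\sum_{i<j}(z_i-z_j)^4=n\sum_iz_i^4+3\Big(\sum_iz_i^2\Big)^2 .
\end{equation}
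Since $\tr B^k=\sum_iz_i^k$, the assertion follows from Theorem \ref{holo}.
\end{proof}

For normal matrices the absolute moments are also available. Let $\varphi$ be
a positive unital linear functional on $\mathbb M(n)$, so that $\varphi(I)=1$
and $\varphi$ is nonnegative on positive semidefinite matrices. Write
$|B|=(B^*B)^{1/2}$.

\begin{theorem}\label{normal}
Let $A\in\mathbb M(n)$ be normal, $B=A-\varphi(A)I$ and $p>2$. Then
\begin{equation}\label{n1}
\varphi(|B|^p)\le\beta_{p,2}(0)\spd(A)^p,\quad\text{and in particular}\quad
\varphi(|B|^4)\le\frac{17}{144}\spd(A)^4 .
\end{equation}
If $v=\varphi(|B|^2)>0$, and $\delta\ge\sqrt{3v}$ is the unique solution of
$F_\delta(v)=\varphi(|B|^4)$, then
\begin{equation}\label{n2}
\spd(A)\ge\delta .
\end{equation}
For $n\ge3$ the constants in \eqref{n1} are best possible over all pairs
$(A,\varphi)$, and for any prescribed values $v>0$ and
$\varphi(|B|^4)\ge v^2$ some pair gives equality in \eqref{n2}.
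\end{theorem}

\begin{proof}
Let $A=\sum_iz_iP_i$ be the spectral decomposition, and let $X$ take the value
$z_i$ with probability $\varphi(P_i)$. Then $\E X=\varphi(A)$,
$\mu_p=\varphi(|B|^p)$ and $\diam X\le\spd(A)$. Theorem \ref{linear} and
Corollary \ref{four} give \eqref{n1}, while Theorem \ref{plane} and
\eqref{mono} give \eqref{n2}. The extremal variables take at most three
values. For $n\ge3$ each of them arises from a diagonal matrix whose spectrum
consists of those values, with $\varphi$ a weighted average of the diagonal
entries.
\end{proof}

\begin{example}\label{ex}
Let $A\in\mathbb M(6)$ be the permutation matrix of a $3$-cycle, and let
$\varphi=\frac16\tr$. The eigenvalues are $1,1,1,1,e^{\pm2\pi i/3}$, and
\[
\varphi(A)=\tfrac12,\qquad\varphi(|B|^2)=\tfrac34,\qquad
\varphi(|B|^4)=\tfrac{17}{16}.
\]
The variance bound \eqref{lm} gives $\spd(A)\ge1.5$, and L\'eka's bound
\eqref{leka} gives $\spd(A)\ge1.6364$. Both \eqref{n1} with $p=4$ and
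\eqref{n2} give the true value $\sqrt3=1.7320\ldots$.
\end{example}

\section{Bounds for the span of a polynomial}

The span $\spn(f)$ of a polynomial is the diameter of its set of roots. It is
unchanged by translation, so we consider
\[
f(z)=z^n+a_2z^{n-2}+a_3z^{n-3}+\dots+a_n,\qquad n\ge4 .
\]
For real roots, the first inequality below is contained in
\cite[Theorem 4.2]{SKSD}.

\begin{theorem}\label{poly}
For arbitrary complex coefficients $a_2,\dots,a_n$,
\[
\spn(f)^4\ge\frac{2\,|(n+6)a_2^2-2na_4|}{\lfloor n^2/4\rfloor}
\qquad\text{and}\qquad
\spn(f)^4\ge\frac{288}{17n}\,|a_2^2-2a_4| .
\]
The first inequality is sharp for every $n\ge4$.
\end{theorem}

\begin{proof}
By Newton's identities the roots satisfy $\sum z_i=0$, $\sum z_i^2=-2a_2$ and
$\sum z_i^4=2(a_2^2-2a_4)$. The first inequality and its sharpness follow from
\eqref{ident} and Theorem \ref{holo}. The second follows from Corollary
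\ref{four}, which gives
$|\sum z_i^4|\le\sum|z_i|^4\le\frac{17n}{144}\spn(f)^4$.
\end{proof}

We do not claim that $\frac{288}{17}$ is optimal. However, the constant $24$
that is valid for real roots \cite[Theorem 4.1]{SKSK} cannot be kept. The
characteristic polynomial of $B$ in Example \ref{ex} has $\spn(f)^4=9$ and
$|a_2^2-2a_4|=\frac{45}{16}$, so no constant larger than $\frac{96}{5}$ works
for all $n$.

\end{document}
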